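\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\title{Expected Lee distance between modular hashes\\ using unbiased rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties can estimate the Euclidean distance between their private signals by having modular hashes of the signals compared. The method rests on a theorem of Jimenez and Raj, which expresses the expected Lee distance between the hashes as a series in the distance between the signals. Their proof first computes the whole distribution of the Lee distance, using impulse trains and Parseval's theorem, and then extracts the mean.

In this paper we prove the full theorem without computing that distribution. Before reduction modulo $k$, the difference between two hash components is an unbiased rounding of the difference between two projections. For even $k$, distance on a circle of circumference $k$ is affine between consecutive integers, so this rounding does not change its mean. The series is then the cosine series of a triangle wave, averaged over a Gaussian.
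\end{abstract}

\section{Introduction}
Signals that need to be compared often belong to parties who do not wish to disclose them. Suppose Alice holds ${\bf x}_1\in\mathbb{R}^N$, Bob holds ${\bf x}_2\in\mathbb{R}^N$, and they want to estimate $\|{\bf x}_1-{\bf x}_2\|$. In the protocols of Jimenez and Raj \cite{JR}, both apply the same random projection, add the same random shift (the {\em dither}), round down, and reduce modulo an even integer $k$. The estimate is the average Lee distance between the components of the two results. Its expectation is given exactly by the main theorem of that paper \cite[Theorem 2]{JR}.

The proof in \cite{JR} uses the method that Boufounos \cite[Lemma 3.1]{B} used for $k=2$. For each threshold $j$, the conditional probability that the Lee distance is at most $j$ is a periodic trapezoid. This is written as a convolution with an impulse train and integrated against a reflected half-normal density by Parseval's theorem. The resulting series are then summed over $j$. The method thus determines a whole distribution in order to obtain one mean.

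A second route can be assembled from the literature. The code of \cite[Section 4.1]{JR} turns the Lee distance into a Hamming distance on $k/2$ bits. Each bit is a square wave evaluated at a dithered projection, and such features have been analyzed through their Fourier series by Boufounos, Rane and Mansour \cite{BRM} and by Schellekens and Jacques \cite{SJ}. This is the shortest alternative we know. It needs the code, a proof that the code is an isometry, and an orthogonality argument for the expansion of a discontinuous function.

In this paper we remove the rounding {\em before} doing any Fourier analysis, using only linearity of expectation. What remains is the mean of one continuous function of one Gaussian variable, and a uniformly convergent cosine series evaluates it. No thresholds, densities, impulse trains, binary codes or Parseval identity are needed.

The ingredients have precedents. Unbiasedness of dithered rounding is classical; see for instance \cite[Lemma A.1]{XJ}. Jacques showed that it preserves distances on the line in expectation (\cite{J}; see also \cite[Section 2]{JC}), and our Proposition 1 is the counterpart on a circle. For $k=2$ that proposition is equation (8) of \cite{B}. For general even $k$, its Gaussian average, equation (\ref{eq:mean}) below, appears in the proof of Proposition 1 of \cite{JR}, where it is justified by reference to the method of the main theorem. Averaging a Fourier series by means of a characteristic function is the technique of \cite{BRM,SJ}. Our contribution is the direct proof of Proposition 1 by affinity, which lets it come first and replace the long computation.

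Section 2 states the theorem and the rounding identity behind it. Section 3 applies the same argument to odd moduli, and Section 4 concludes. The proofs are in the Appendix and use none of the results cited above.

\section{Expected Lee Distance through Unbiased Rounding}
We first fix the notation, which is that of \cite{JR}.

\subsection{Modular Hashes}
\noindent{\bf Definition} \cite{JRPT,JR}{\bf :} Fix an integer $k\geq 2$ and a real $\delta>0$. Draw an $M\times N$ matrix $A$ with i.i.d.\ entries $\mathcal{N}(0,\delta^{-2})$ and, independently, a vector $U$ with $M$ i.i.d.\ entries $u_i\sim\text{Unif}(0,k)$. The {\em modular hash} of ${\bf x}\in\mathbb{R}^N$ is
$$Q_{k,A,U}({\bf x})=\lfloor A{\bf x}+U\rfloor \bmod k,$$
with both operations applied to each component.

\vspace{0.1cm}
\noindent{\bf Definition:} For $a,b\in\{0,\ldots,k-1\}$, the {\em Lee distance} is
$$d_{Lee}(a,b)=\min(|a-b|,\,k-|a-b|).$$
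Given ${\bf x}_1$ and ${\bf x}_2$, we abbreviate
$$D_i=d_{Lee}\big(Q_{k,A,U}({\bf x}_1)_i,\;Q_{k,A,U}({\bf x}_2)_i\big).$$

Let $w(t)$ be the distance from the real number $t$ to the nearest multiple of $k$. This is the triangle wave of period $k$ that equals $|t|$ on $[-\frac k2,\frac k2]$. For all integers $p$ and $q$,
\begin{equation}
d_{Lee}(p\bmod k,\;q\bmod k)=w(p-q).
\label{eq:lee}
\end{equation}

\subsection{The Series from the Triangle Wave}
The corners of $w$ are the multiples of $\frac k2$. When $k$ is even they are integers, so moving a number to a neighboring integer never carries it past a corner. This leads to the following identity.

\vspace{0.2cm}
\noindent\textbf{Proposition 1.} Let $k$ be even and $u\sim\text{Unif}(0,k)$. For all $s_1,s_2\in\mathbb{R}$,
$$\mathbb{E}\big[w\big(\lfloor s_1+u\rfloor-\lfloor s_2+u\rfloor\big)\big]=w(s_1-s_2).$$

We may therefore discard both the floor and the dither when computing $\mathbb{E}[D_i]$. Expanding $w$ in cosines then gives the theorem.

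\vspace{0.2cm}
\noindent\textbf{Theorem 1} (Jimenez and Raj \cite[Theorem 2]{JR})\textbf{.} Let $k$ be even. For all ${\bf x}_1,{\bf x}_2\in\mathbb{R}^N$ and $i\in\{1,\ldots,M\}$,
$$\mathbb{E}[D_i]=\frac k4-\frac{2k}{\pi^2}\sum_{j=1}^\infty\frac{1}{(2j-1)^2}\,
e^{-2\left(\frac{\pi\|{\bf x}_1-{\bf x}_2\|(2j-1)}{\delta k}\right)^2}.$$

Each part of the formula now has a direct meaning. The constant $\frac k4$ is the mean height of the triangle wave, the weights are its Fourier coefficients, and the exponentials are values of the Gaussian characteristic function.

\section{Odd Moduli and Truncated Distances}
This section is not needed for Theorem 1. When $k$ is odd, the peaks of $w$ fall between integers. Cutting $w$ off at an integer height puts all corners back on the integers, and the same proof applies.

\vspace{0.2cm}
\noindent\textbf{Proposition 2.} For any integers $k\geq2$ and $1\leq h\leq\frac k2$,
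$$\mathbb{E}[\min(D_i,h)]=\frac{h(k-h)}{k}-\frac{2k}{\pi^2}\sum_{m=1}^\infty\frac{\sin^2(\pi mh/k)}{m^2}\,
e^{-2\left(\frac{\pi\|{\bf x}_1-{\bf x}_2\|m}{\delta k}\right)^2}.$$

Taking $h=\lfloor k/2\rfloor$ gives the expected Lee distance for either parity of $k$. Taking $h=1$ gives the expected Hamming distance per component, the quantity studied in \cite{JRPT}. Differences in $h$ give the probabilities $\mathbb{P}(D_i\geq h)$, so the formula is equivalent to the distribution function computed in \cite{JR}. The shorter argument therefore loses none of the information in the longer one.

\section{Conclusions}
We have derived the Jimenez--Raj formula from two elementary facts: expectation commutes with affine functions, and a triangle wave is the sum of its cosine series. The parity of $k$ serves only to place the corners of the wave at integers. The Gaussian law enters only in the last step, so another law for $A$ merely replaces the exponentials by the real part of another characteristic function.

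Our argument concerns the distance estimate and says nothing about the privacy of the protocols. It is also tied to scalar rounding. For which higher-dimensional lattice quantizers, and which distances, does an analogue of Proposition 1 hold?

\section{Appendix - Proofs}

\noindent\textbf{Proposition 1.} Let $k$ be even and $u\sim\text{Unif}(0,k)$. For all $s_1,s_2\in\mathbb{R}$,
$$\mathbb{E}\big[w\big(\lfloor s_1+u\rfloor-\lfloor s_2+u\rfloor\big)\big]=w(s_1-s_2).$$

\noindent\textbf{Proof}

Put $t=s_1-s_2$ and, with braces denoting fractional parts,
$$J=\lfloor s_1+u\rfloor-\lfloor s_2+u\rfloor=t-\{s_1+u\}+\{s_2+u\}.$$
Both fractional parts are uniform on $[0,1)$, so $\mathbb{E}[J]=t$ and $|J-t|<1$. Being an integer, $J$ therefore lies in the interval $[\lfloor t\rfloor,\lfloor t\rfloor+1]$. The function $w$ is affine on this interval, because its corners are integers. Hence
$$\mathbb{E}[w(J)]=w(\mathbb{E}[J])=w(t).$$
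\hfill$\square$

\vspace{0.4cm}
\noindent\textbf{Theorem 1.} Let $k$ be even. For all ${\bf x}_1,{\bf x}_2\in\mathbb{R}^N$ and $i\in\{1,\ldots,M\}$,
$$\mathbb{E}[D_i]=\frac k4-\frac{2k}{\pi^2}\sum_{j=1}^\infty\frac{1}{(2j-1)^2}\,
e^{-2\left(\frac{\pi\|{\bf x}_1-{\bf x}_2\|(2j-1)}{\delta k}\right)^2}.$$

\noindent\textbf{Proof}

Let $Z=(A{\bf x}_1)_i-(A{\bf x}_2)_i$. Since $u_i$ is independent of $A$, equation (\ref{eq:lee}) and Proposition 1 give $\mathbb{E}[D_i\mid A]=w(Z)$. Thus
\begin{equation}
\mathbb{E}[D_i]=\mathbb{E}[w(Z)].
\label{eq:mean}
\end{equation}

The function $w$ is even, its average over a period is $\frac k4$, and for $m\geq1$ its $m$th cosine coefficient is
$$\frac4k\int_0^{k/2}t\cos\frac{2\pi mt}{k}\,dt=\frac{k\,((-1)^m-1)}{\pi^2m^2}.$$
A continuous periodic function with absolutely summable Fourier coefficients is the uniform sum of its Fourier series \cite[Chapter 2, Corollary 2.3]{SS}. So, uniformly in $t$,
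$$w(t)=\frac k4-\frac{2k}{\pi^2}\sum_{j=1}^\infty\frac{1}{(2j-1)^2}\cos\frac{2\pi(2j-1)t}{k}.$$

Set $t=Z$ and take expectations term by term. The variable $Z$ is a centered Gaussian of variance $\|{\bf x}_1-{\bf x}_2\|^2/\delta^2$ (possibly zero), so
$$\mathbb{E}\Big[\cos\frac{2\pi mZ}{k}\Big]=e^{-2\left(\frac{\pi\|{\bf x}_1-{\bf x}_2\|m}{\delta k}\right)^2}.$$
With $m=2j-1$, this gives the stated formula. \hfill$\square$

\vspace{0.4cm}
\noindent\textbf{Proposition 2.} For any integers $k\geq2$ and $1\leq h\leq\frac k2$,
$$\mathbb{E}[\min(D_i,h)]=\frac{h(k-h)}{k}-\frac{2k}{\pi^2}\sum_{m=1}^\infty\frac{\sin^2(\pi mh/k)}{m^2}\,
e^{-2\left(\frac{\pi\|{\bf x}_1-{\bf x}_2\|m}{\delta k}\right)^2}.$$

\noindent\textbf{Proof}

Let $v=\min(w,h)$. Its corners are congruent to $0$ or $\pm h$ modulo $k$, so they are integers. The proof of Proposition 1 therefore applies to $v$, and as in (\ref{eq:mean}) we get $\mathbb{E}[\min(D_i,h)]=\mathbb{E}[v(Z)]$.

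The function $v$ is even and continuous, with average
$$\frac2k\int_0^{k/2}\min(t,h)\,dt=\frac{h(k-h)}{k}.$$
Integrating by parts, its $m$th cosine coefficient is
\begin{align*}
\frac4k\int_0^{k/2}\min(t,h)\cos\frac{2\pi mt}{k}\,dt
&=-\frac{2}{\pi m}\int_0^h\sin\frac{2\pi mt}{k}\,dt\\
&=-\frac{2k}{\pi^2m^2}\sin^2\frac{\pi mh}{k}.
\end{align*}
These coefficients are absolutely summable, and we take expectations term by term as before. \hfill$\square$

\end{document}
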